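# A First-Passage Proof of the False Selection Asymptotics for Heavy-Tailed Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blanchet, Liu and Zwart (2008) found the exact decay rate of the probability that sample means fail to identify the best of finitely many independent systems. Their theorem assumes finite means, a unique best system, and regular variation of one tail of each system. Its proof quotes the large deviations theorem for heavy-tailed random walks. We give a short proof under the same assumptions that also derives this input. The only probabilistic limit theorem used is the law of large numbers. The main step stops a random walk once, and it needs no truncated moments, exponential bounds or convolution estimates.

## 1 INTRODUCTION

Consider $d\ge 2$ systems that are simulated independently of one another. System $i$ produces iid scores $X_{i,1},X_{i,2},\dots$ with a finite but unknown mean $\mu_i$. We run it $n_i$ times and then choose the system whose average score is lowest. The probability of false selection ($PFS$) is the chance that the system with the lowest mean is beaten in this comparison.

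Glynn and Juneja (2004) computed the exponential decay rate of the $PFS$ for light-tailed scores, and Broadie, Han and Zeevi (2007) studied heavy-tailed scores on a logarithmic scale. Blanchet, Liu and Zwart (2008) obtained a sharp result. Suppose that the best system is unique, that its right tail is regularly varying, and that the left tail of each competitor is regularly varying. Then, as all the $n_i$ tend to infinity at arbitrary relative speeds, the $PFS$ is equivalent to a sum of $d$ terms. The $i$-th term is the probability that system $i$ causes the error on its own.

Most of the difficulty in this theorem lies in the case of one system. One must show that a sample mean is unlikely to be large unless a single observation accounts for nearly all of the excess. Blanchet, Liu and Zwart take this fact from the literature. Our aim is to prove the whole theorem, this fact included, by simpler means.

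The idea is to give the random walk of centered scores a small negative drift, so that its overall maximum is finite. To reach a high level $x$ without a jump of size close to $x$, the walk must pass a level $\delta x$ and afterwards climb a further $\delta x$. The second climb has probability tending to zero. Meanwhile, regular variation makes the tail at $\delta x$ only a bounded multiple of the tail at $x$. The ratio that we want to estimate is therefore at most the desired constant plus a vanishing multiple of the same ratio at a lower level. No rate of convergence is needed, so one argument handles every tail index compatible with a finite mean, including the index 1. The opposite tails need only be integrable.

Section 2 fixes notation, reviews the earlier proofs and identifies the ideas that we borrow. Section 3 proves the estimate for one system. Section 4 proves the theorem and derives an allocation rule from it. Section 5 gives an example.

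## 2 ORDINAL OPTIMIZATION FOR HEAVY-TAILED SYSTEMS

Label the systems so that $\mu_1<\mu_2\le\dots\le\mu_d$, and put

$$
\bar X_i(n_i)=\frac1{n_i}\sum_{k=1}^{n_i}X_{i,k},\qquad
PFS=P\Big(\bar X_1(n_1)>\min_{2\le j\le d}\bar X_j(n_j)\Big).
$$

The analysis of Blanchet, Liu and Zwart (2008) starts from the estimate

$$
P(Y_1+\dots+Y_n>cn)\sim nP(Y_1>cn),\qquad c>0, \tag{1}
$$

for iid centered variables with a regularly varying right tail; see Nagaev (1981) for indices above 1. From (1) they obtain a Pareto limit for the conditional overshoot of a sample mean. Their upper bound combines this limit with bounded convergence, and their lower bound uses inclusion-exclusion. We replace these steps with a union bound and a family of disjoint events.

The larger saving is in the proof of (1). The usual route truncates the increments and applies an exponential inequality of the type due to Fuk and Nagaev (1971). One then estimates truncated moments and chooses the truncation level so that the resulting bound is negligible next to $nP(Y_1>cn)$. Denisov, Dieker and Shneer (2008) develop a general theory based on truncation and exponential bounds. Pinelis (2021) gives an elementary second moment argument, but for symmetric densities with tail index below 2.

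A second route subtracts a drift and bounds the sum by the running maximum, as in Denisov, Foss and Korshunov (2010). It rests on the theorem of Korshunov (2002), which describes the tail of that maximum uniformly in the time horizon. For the infinite horizon, Zachary (2004) gives a probabilistic proof in which the strong law makes repeated upward passages unlikely. His proof uses a sequence of renewal times, the asymptotics of subexponential convolutions, and Kesten's bound. These works cover a wider class of tails than we need.

Our argument is closest to the second route, from which we take the subtracted drift and the role of the strong law. Inequality (3) below is a one-sided form of the inequality of Hoffmann-Jørgensen (1974), which Jain (1975) iterated to obtain rates in the law of large numbers. Absorbing a small multiple of the unknown quantity is familiar from the distribution function inequalities of Burkholder (1973). The lower bound in Lemma 2 is the standard one.

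The statements of our two lemmas are also known: Lemma 1 follows from Korshunov's theorem, and Lemma 2 is (1). What we add is the observation that, under regular variation, a single application of (3) yields the sharp constant. We have not seen this proof elsewhere. None of the results cited in this section is assumed below.

## 3 BASIC ESTIMATES FOR REGULARLY VARYING RANDOM WALKS

A positive nonincreasing function $G$ is regularly varying with tail index $\alpha$ if $G(tx)/G(x)\to t^{-\alpha}$ as $x\to\infty$ for every $t>0$. Equivalently, $G(x)\sim L(x)x^{-\alpha}$ with $L$ slowly varying. Squeezing $y$ between $(t-\eta)x$ and $(t+\eta)x$ and letting $\eta\searrow0$ shows that

$$
G(y)/G(x)\to t^{-\alpha}\quad\text{whenever } x\to\infty \text{ and } y/x\to t\in(0,\infty). \tag{2}
$$

We use nothing else about regular variation.

Throughout this section, $Y_1,Y_2,\dots$ are iid with mean zero, and $G(x)=P(Y_1>x)$ is regularly varying with tail index $\alpha$. We write $S_0=0$ and $S_n=Y_1+\dots+Y_n$.

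**Lemma 1** *Fix $\delta\in(0,1/2)$. Let $W_k=S_k-\delta k$ and $M_n=\max_{0\le k\le n}W_k$, and for $x>0$ let*

$$
R(x)=\sup_{n\ge1}\frac{P(M_n>x)}{nG(x)} .
$$

*Then $\limsup_{x\to\infty}R(x)\le(1-2\delta)^{-\alpha}$.*

*Proof.* By the strong law of large numbers, $M=\sup_{k\ge0}W_k$ is finite almost surely. Let $\tau\ge1$ be the first $k$ with $W_k>\delta x$.

Suppose that $M_n>x$ and that none of $Y_1,\dots,Y_n$ exceeds $(1-2\delta)x$. Then $\tau\le n$ and $W_\tau\le W_{\tau-1}+Y_\tau\le(1-\delta)x$. The walk must therefore pass $x$ after time $\tau$, so

$$
\sup_{k\ge0}\,(W_{\tau+k}-W_\tau)>\delta x .
$$

For each $m$, the variable $\sup_{k\ge 0}(W_{m+k}-W_m)$ is independent of $\{\tau=m\}$ and has the law of $M$. Since $\{\tau\le n\}=\{M_n>\delta x\}$, summing over $m\le n$ gives

$$
P(M_n>x)\le nG\big((1-2\delta)x\big)+P(M_n>\delta x)\,P(M>\delta x). \tag{3}
$$

Divide by $nG(x)$ and take the supremum over $n$ to get

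$$
R(x)\le a(x)+b(x)R(\delta x), \tag{4}
$$

where, as $x\to\infty$,

$$
a(x)=\frac{G((1-2\delta)x)}{G(x)}\to(1-2\delta)^{-\alpha},\qquad
b(x)=\frac{G(\delta x)}{G(x)}\,P(M>\delta x)\to0 .
$$

The lemma follows from (4) once we know that $R$ is bounded. Choose $C$ and $x_0>0$ such that $a\le C$ and $b\le1/2$ on $[x_0,\infty)$. Because $R\le1/G$, the number $K_T=\sup_{0<x\le T}R(x)$ is finite for every $T$, and (4) gives

$$
K_T\le\max\{1/G(x_0),\;C+K_T/2\}.
$$

Hence $K_T\le\max\{1/G(x_0),\,2C\}$, whatever the value of $T$. ∎

**Lemma 2** *For every $c>0$, we have $P(S_n>cn)\sim c^{-\alpha}nG(n)$ as $n\to\infty$.*

*Proof.* Replacing $Y_k$ by $Y_k/c$ replaces $G(n)$ by $G(cn)\sim c^{-\alpha}G(n)$, so we may take $c=1$. Fix $\delta\in(0,1/2)$.

If $S_n>n$, then $M_n>(1-\delta)n$. Hence

$$
P(S_n>n)\le R\big((1-\delta)n\big)\,nG\big((1-\delta)n\big). \tag{5}
$$

In the other direction, the $n$ events

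$$
\{Y_k>(1+\delta)n,\ \ S_n-Y_k>-\delta n,\ \ Y_l\le n\text{ for all }l\le n,\ l\ne k\},\qquad 1\le k\le n,
$$

are disjoint, and each implies $S_n>n$. By independence,

$$
P(S_n>n)\ge nG\big((1+\delta)n\big)\,\big[P(S_{n-1}>-\delta n)-nG(n)\big]. \tag{6}
$$

The bracket tends to 1, by the law of large numbers and because $nG(n)\le E[Y_1;\,Y_1>n]\to0$.

By (5), (6) and Lemma 1, every limit point of $P(S_n>n)/(nG(n))$ lies between $(1+\delta)^{-\alpha}$ and $(1-2\delta)^{-\alpha}(1-\delta)^{-\alpha}$. Let $\delta\searrow0$. ∎

## 4 ANALYSIS OF THE PROBABILITY OF FALSE SELECTION

We can now prove Theorem 1 of Blanchet, Liu and Zwart (2008). Define the gaps $\Delta_1=\mu_2-\mu_1$ and $\Delta_j=\mu_j-\mu_1$ for $j\ge2$, so that $0<\Delta_1=\Delta_2\le\dots\le\Delta_d$.

**Theorem 3** *Let the scores be independent, and identically distributed within each system, with finite means $\mu_1<\mu_2\le\dots\le\mu_d$. Assume that, as $t\to\infty$,*

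$$
P(X_{1,1}>t)\sim L_1(t)t^{-\alpha_1},\qquad
P(X_{j,1}\le-t)\sim L_j(t)t^{-\alpha_j}\quad(2\le j\le d),
$$

*where $L_1,\dots,L_d$ are slowly varying. Then, as $\min_i n_i\to\infty$,*

$$
PFS\sim P\big(\bar X_1(n_1)>\mu_2\big)+\sum_{j=2}^dP\big(\bar X_j(n_j)<\mu_1\big)
\sim\sum_{i=1}^d\Delta_i^{-\alpha_i}\,n_i^{1-\alpha_i}L_i(n_i).
$$

We have corrected two misprints in the original statement. There the left-tail assumption carries the index of system 1 in place of system $j$. Also, the exponent $-\alpha_j$ is missing from $\mu_j-\mu_1$ for $j\ge2$, although the original proof derives it.

*Proof.* Put $Z_1=\bar X_1(n_1)-\mu_1$ and $Z_j=\mu_j-\bar X_j(n_j)$ for $j\ge2$. These variables are independent and tend to zero in probability, and

$$
PFS=P(Z_1+Z_j>\Delta_j\text{ for some }j\ge2).
$$

Each $Z_i$ is an average of $n_i$ iid centered variables. By (2), shifting the argument of a tail by a constant does not change its asymptotics, and hence neither does making the inequality strict. The right tail of these centered variables is therefore equivalent to $L_i(t)t^{-\alpha_i}$. With $r_i=n_i^{1-\alpha_i}L_i(n_i)$, Lemma 2 gives

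$$
P(Z_i>c)\sim c^{-\alpha_i}r_i\qquad\text{for every }c>0. \tag{7}
$$

The middle expression in the theorem equals $\sum_iP(Z_i>\Delta_i)$, so (7) proves the second equivalence. It remains to compare the $PFS$ with $Q=\sum_i\Delta_i^{-\alpha_i}r_i$. Fix $\varepsilon\in(0,\Delta_1)$.

For the upper bound, suppose that $Z_1+Z_j>\Delta_j$. If $Z_j\le\varepsilon$, then $Z_1>\Delta_1-\varepsilon$. If $Z_1\le\varepsilon$, then $Z_j>\Delta_j-\varepsilon$. Otherwise both variables exceed $\varepsilon$. Thus

$$
PFS\le\sum_{i=1}^dP(Z_i>\Delta_i-\varepsilon)+P(Z_1>\varepsilon)\sum_{j=2}^dP(Z_j>\varepsilon),
$$

and the last term is $O(r_1)\,o(1)=o(Q)$.

For the lower bound, consider the events

$$
B_i=\{Z_i>\Delta_i+\varepsilon,\ \ |Z_l|\le\varepsilon\text{ for all }l\ne i\},\qquad1\le i\le d .
$$

They are disjoint. On $B_1$ we have $Z_1+Z_2>\Delta_2$, and on $B_j$ with $j\ge2$ we have $Z_1+Z_j>\Delta_j$. By independence,

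$$
PFS\ge\sum_{i=1}^dP(B_i)=(1-o(1))\sum_{i=1}^dP(Z_i>\Delta_i+\varepsilon).
$$

Now apply (7) and compare each sum with $Q$ term by term. Whatever the relative sizes of the $r_i$,

$$
\min_i\Big(1+\frac{\varepsilon}{\Delta_i}\Big)^{-\alpha_i}
\le\liminf\frac{PFS}{Q}\le\limsup\frac{PFS}{Q}
\le\max_i\Big(1-\frac{\varepsilon}{\Delta_i}\Big)^{-\alpha_i}.
$$

Let $\varepsilon\searrow0$. ∎

When the tails are comparable, the theorem identifies the best proportional division of a budget $n=\sum_i n_i$. The rule is that of Corollary 2 in Blanchet, Liu and Zwart (2008), with the exponent restored in the weights.

**Corollary 4** *In Theorem 3, suppose that $\alpha_i=\alpha>1$ and $L_i=c_iL$ with $c_i>0$ for all $i$. Put $\beta_i=c_i\Delta_i^{-\alpha}$. If $n\to\infty$ and $n_i/n\to p_i>0$ for all $i$, then*

$$
PFS\sim n^{1-\alpha}L(n)\sum_{i=1}^d\beta_i\,p_i^{1-\alpha}.
$$

*Among positive $p_i$ that add up to 1, the sum is smallest exactly when $p_i$ is proportional to $\beta_i^{1/\alpha}$. Its minimum is $\big(\sum_i\beta_i^{1/\alpha}\big)^\alpha$.*

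*Proof.* Applying (2) to the tail of system $i$ gives $L(n_i)\sim L(n)$, so the first claim follows from Theorem 3. By strict convexity of $u\mapsto u^\alpha$,

$$
\sum_i\beta_ip_i^{1-\alpha}=\sum_ip_i\big(\beta_i^{1/\alpha}/p_i\big)^\alpha\ge\Big(\sum_i\beta_i^{1/\alpha}\Big)^\alpha,
$$

with equality exactly when $\beta_i^{1/\alpha}/p_i$ does not depend on $i$. ∎

## 5 AN EXAMPLE

**Example 5** Let $T$ have the $t$ distribution with three degrees of freedom, so that $P(T>t)\sim(2\sqrt3/\pi)t^{-3}$. Take two systems whose scores are distributed as $T$ and $\Delta+2T$, where $\Delta>0$. Then $\alpha=3$, $c_1=2\sqrt3/\pi$ and $c_2=8c_1$. Corollary 4 assigns one third of the budget to the first system and two thirds to the second, and this allocation gives

$$
PFS\sim\frac{54\sqrt3}{\pi}\,\Delta^{-3}n^{-2}.
$$

Blanchet, Liu and Zwart (2008) consider $\Delta=1$, where the missing exponent has no effect. For $n=500$ the formula then gives $1.19\times10^{-4}$, which agrees with the asymptotic value in their Table 1.
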